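# A Short Proof of Dimension-Independent Quantum Circuit Rates for Polynomial Chaos Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:[-1,1]^{\mathbb N}\to\mathbb R$ be $(\boldsymbol b,\epsilon)$-holomorphic, with $\boldsymbol b\in\ell^p(\mathbb N)$ and $0<p\le1$. A theorem of Aftab, Schwab, Yang and Zech states that, after normalization, parameterized quantum circuits (PQCs) of width and depth $O(n)$ approximate $f$ with error $O(n^{-1/p+1/2})$ in $L^2$ and $O(n^{-1/p+1})$ in $L^\infty$. We give a short proof that starts from the definition of holomorphy and includes the sparsity of the generalized polynomial chaos (gPC) expansion. The main simplification is to use one Cauchy polyradius for all multi-indices of the same total degree, so that the coefficient sum is bounded by a product of geometric series. The resulting circuits have $O(n)$ gates in total, and either their width or their depth can be taken to be $O(\log n)$. We also show that no normalization is needed when $\sup|f|<1$, and that it cannot in general be omitted when $\sup|f|=1$.

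## 1 Introduction

Holomorphic functions of countably many variables arise as response surfaces of partial differential equations (PDEs) with uncertain data. Their Chebyshev expansions are sparse, and Chebyshev polynomials are matrix entries of very simple quantum circuits. Aftab, Schwab, Yang and Zech [1] joined these two facts by a linear combination of unitaries (LCU) and obtained PQC approximation rates that do not depend on the dimension.

Their main result is [1, Thm. 3.6]. For $f\in\mathcal H(\boldsymbol b,p,\epsilon)$ with $0<p\le1$ and $\sup|f|\le1$, it asserts that there are PQCs of width $O(n)$ and depth $O(n+\log n)$, built from LCUs of Chebyshev circuits, whose outputs approximate $f$ at the two rates above. The proof imports the sparsity of the expansion from [2, Thm. 2.2.10], together with a monotone majorant of the coefficients. It then uses downward closed index sets and a logarithmic degree bound. The circuit part is given as a sketch. The corresponding detailed count in [1, Thm. 3.3] yields depth $O(n\log^2n)$.

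### 1.1 Contributions

We prove the theorem in three steps, none of which relies on a result of [1] or on an earlier sparsity theorem.

1. Cauchy's estimate and geometric series show that the Chebyshev coefficients satisfy $\sum_\nu q^{|\nu|_1}|c_\nu|^p<\infty$ for some $q>1$ (Lemma 2.3).
2. We keep the coefficients above a threshold. This gives both rates, and the weight $q^{|\nu|_1}$ forces the *sum* of the retained degrees to be $O(n)$ (Proposition 2.4).
3. We combine the retained terms two at a time, at a cost of two gates per combination (Lemma 3.1).

The circuit thus has $O(n)$ gates, which bounds its width and depth at once (Theorem 3.2).

The normalization needs a comment. The proof in [1] assumes that the coefficients have been scaled to have $\ell^1$-norm at most one. This amounts to comparing $f$ with $\lambda$ times the circuit output, for a constant $\lambda$ independent of $n$. Theorem 3.2 uses the same convention. Section 3.3, which is not needed for that theorem, examines what happens without it. If $\sup|f|<1$, the result holds with $\lambda=1$. If $\sup|f|=1$, it holds with every $\lambda>1$, but it can fail with $\lambda=1$. So the statement of [1, Thm. 3.6], read without the scaling made in its proof, is false in this boundary case and true otherwise.

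### 1.2 Example: Response Surfaces

Consider $-\nabla\cdot(a\nabla u)=F$ on a bounded Lipschitz domain $\mathrm D$, with $u\in H^1_0(\mathrm D)$ and $F\in H^{-1}(\mathrm D)$. Suppose that
$$a=a_0+\sum_{j\ge1}y_j\psi_j\ge a_*>0\qquad\text{for all }\boldsymbol y\in[-1,1]^{\mathbb N},$$
where $a_0\in L^\infty(\mathrm D)$, $\|\psi_j\|_{L^\infty}\le b_j$ and $\boldsymbol b\in\ell^p$ with $p<1$. A complex shift $\boldsymbol w$ of the parameters with $\sum_j b_j|w_j|<a_*/2$ keeps $\operatorname{Re}a\ge a_*/2$. By the Lax–Milgram lemma and the holomorphy of operator inversion, $\boldsymbol y\mapsto G(u(\boldsymbol y))$ satisfies Definition 2.1 below for each real $G\in H^{-1}(\mathrm D)$. Theorem 3.2 emulates this map to uniform accuracy $\delta$ with $O(\delta^{-p/(1-p)})$ gates on $O(\log(1/\delta))$ qubits.

### 1.3 Related Works

#### 1.3.1 Sparse Approximation Literature

The $\ell^p$-summability of gPC coefficients is due to Cohen, DeVore and Schwab [3, 4], and for general holomorphic maps to Chkifa, Cohen and Schwab [5]. The standard proof, given in [6, §3.7] and [7, Thm. 3.28], separates finitely many leading coordinates from the tail. On the tail it chooses radii involving $\nu_j/(|\nu|_1b_j)$. It then applies Stirling's inequality and a summability theorem for sequences $\frac{|\nu|_1!}{\nu!}\boldsymbol d^\nu$ [3, Thm. 7.2].

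We keep from this work the Cauchy estimate and the idea of letting the radii vary with the multi-index. Our radii depend on $|\nu|_1$ alone, which removes the splitting, the factorials and the auxiliary theorem. We do not know of an earlier proof along these lines, but we claim no novelty for the conclusion of Lemma 2.3. In particular, summability with exponentially growing weights appears in [8, Thm. SM1.2]. Bounding a constrained sum by a weighted product is the device known as Rankin's trick, and the thresholding step is Stechkin's argument.

#### 1.3.2 Quantum Computing Literature

The LCU method is due to Childs and Wiebe [9]; for the Hadamard test see [10]. Their use with tensorized univariate circuits comes from [11, 12] and [1]. Our recursion is a variant of the unary iteration of Babbush et al. [13], which also traverses a binary tree to avoid a logarithmic cost per term.

Theorem 3.3 applies pointwise the idea behind exact amplitude amplification [14]. Sum-of-squares obstructions to normalizing by the supremum norm were established by Wang et al. [15] in a black-box block-encoding model. Proposition 3.4 is an obstruction of the same kind for the gates of [1]. It uses the quartic of Choi and Lam [16] and the interpolation idea of Hilbert and Robinson, described in [17].

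### 1.4 Organization

Section 2 fixes the setting and proves the polynomial approximation bounds. Section 3 constructs the circuits, proves the main theorem and treats the normalization. Section 4 contains closing remarks.

## 2 Preliminaries

### 2.1 Notation and Terminology

The cube $\mathcal U=[-1,1]^{\mathbb N}$ carries the product topology and the product $\varrho$ of the probability measures $dy/(\pi\sqrt{1-y^2})$. Let $\mathcal F$ be the set of finitely supported $\nu\in\mathbb N_0^{\mathbb N}$. We write $|\nu|_1=\sum_j\nu_j$ and $|\nu|_0=\#\operatorname{supp}\nu$.

We use the classical Chebyshev polynomials, $T_k(\cos\theta)=\cos k\theta$, and put $T_\nu(\boldsymbol y)=\prod_jT_{\nu_j}(y_j)$. These products satisfy $|T_\nu|\le1$ and form a complete orthogonal system in $L^2_\varrho(\mathcal U)$. The coefficients of $f$ in this system are
$$c_\nu=2^{|\nu|_0}\int_{\mathcal U}fT_\nu\,d\varrho,\qquad \boldsymbol c=(c_\nu)_{\nu\in\mathcal F}.$$
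Constants in $O(\cdot)$ never depend on $n$.

### 2.2 Generalized polynomial chaos approximation

#### 2.2.1 Holomorphy

Fix $0<p\le1$, $\boldsymbol b\in(0,\infty)^{\mathbb N}\cap\ell^p(\mathbb N)$ and $\epsilon>0$. Define
$$\Omega_\epsilon=\Big\{\boldsymbol y+\boldsymbol w:\ \boldsymbol y\in\mathcal U,\ \boldsymbol w\in\mathbb C^{\mathbb N}\text{ finitely supported},\ \sum_jb_j|w_j|<\epsilon\Big\}.$$

**Definition 2.1.** A continuous function $f:\mathcal U\to\mathbb R$ belongs to $\mathcal H(\boldsymbol b,p,\epsilon)$ if it has a bounded extension to $\Omega_\epsilon$ that is holomorphic in each finite set of variables when the others are fixed. We denote the extension by $f$ as well, and set $M=\sup_{\Omega_\epsilon}|f|$.

**Remark 2.2.** This covers each notion of infinite-dimensional holomorphy in [1], after decreasing $\epsilon$ if necessary.

- The point $y_j+w_j$ lies in the Bernstein ellipse with major semi-axis $1+|w_j|$, and in the disc of that radius. Hence $\Omega_\epsilon$ is contained in both domains [1, (2.4), (2.5)].
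- If $f(\boldsymbol y)=\Phi(\sum_jy_j\psi_j)$ with $\|\psi_j\|\le b_j$, as in [1, Def. 2.2], then the shift $\boldsymbol w$ moves the argument of $\Phi$ by less than $\epsilon$. Any zero $b_j$ may first be increased.

In both cases boundedness is automatic for small $\epsilon$, because a continuous function is bounded near a compact set.

#### 2.2.2 Chebyshev-gPC expansions

**Lemma 2.3.** There are $q>1$ and $K<\infty$, depending only on $\boldsymbol b,p,\epsilon$, such that every $f\in\mathcal H(\boldsymbol b,p,\epsilon)$ satisfies
$$S:=\sum_{\nu\in\mathcal F}q^{|\nu|_1}|c_\nu|^p\le KM^p. \tag{2.1}$$

*Proof.* We first recall Cauchy's estimate. Let $J=\operatorname{supp}\nu$, and let $\rho_j\ge1$ satisfy $\sum_{j\in J}b_j(\rho_j-1)<\epsilon$. Then
$$|c_\nu|\le M\prod_{j\in J}2\rho_j^{-\nu_j}. \tag{2.2}$$
To see this, fix the variables outside $J$ and substitute $y_j=(\zeta_j+\zeta_j^{-1})/2$ for $j\in J$. The integral of $fT_\nu$ over the variables in $J$ becomes the mean of $f\prod_{j\in J}\zeta_j^{-\nu_j}$ over the circles $|\zeta_j|=1$. For $\zeta=re^{i\theta}$ with $r\ge1$ we have $|(\zeta+\zeta^{-1})/2-\cos\theta|\le r-1$. So the circles can be enlarged to $|\zeta_j|=\rho_j$ without leaving $\Omega_\epsilon$, and (2.2) follows.

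Multiplying $\boldsymbol b$ and $\epsilon$ by a common factor, we may assume $\epsilon=2$. Put $\kappa=1+1/\|\boldsymbol b\|_{\ell^1}$ and fix $1<q<t<\kappa^p$. For $k\ge1$ choose
$$\rho_j=\kappa+\frac1{kb_j},\qquad j\in\mathbb N.$$
These radii are admissible for *every* $\nu$ with $|\nu|_1=k$, since $\#J\le k$ and
$$\sum_{j\in J}b_j(\rho_j-1)=\frac{\sum_{j\in J}b_j}{\|\boldsymbol b\|_{\ell^1}}+\frac{\#J}{k}<2 .$$
Insert (2.2), write $t^k=\prod_jt^{\nu_j}$, and then drop the constraint $|\nu|_1=k$. The sum factorizes:
$$t^k\sum_{|\nu|_1=k}|c_\nu|^p\le M^p\prod_{j\ge1}\Big(1+2\sum_{m\ge1}(t\rho_j^{-p})^m\Big)\le M^p\exp\Big(\frac{2t}{1-t\kappa^{-p}}\sum_{j\ge1}\rho_j^{-p}\Big).$$
Because $p\le1$, we have $\rho_j^{-p}\le\min\{1,kb_j^p\}$. By dominated convergence,
$$\frac1k\sum_{j\ge1}\rho_j^{-p}\le\sum_{j\ge1}\min\{1/k,\,b_j^p\}\longrightarrow0\qquad(k\to\infty).$$
The terms of degree $k$ therefore contribute at most $M^p(q/t)^ke^{o(k)}$ to $S$. This is summable in $k$, and $|c_0|\le M$. ∎

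In particular $\|\boldsymbol c\|_{\ell^1}\le\|\boldsymbol c\|_{\ell^p}\le K^{1/p}M$, so $\sum_\nu c_\nu T_\nu$ converges uniformly. Its sum equals $f$ almost everywhere. It equals $f$ everywhere because both functions are continuous and $\varrho$ has full support.

#### 2.2.3 $n$-term Chebyshev-gPC approximation

**Proposition 2.4.** Let $f\in\mathcal H(\boldsymbol b,p,\epsilon)$ and $n\in\mathbb N$. Put $\Lambda_n=\{\nu:|c_\nu|^p>S/n\}$ and $f_n=\sum_{\nu\in\Lambda_n}c_\nu T_\nu$. Then
$$\sum_{\nu\in\Lambda_n}q^{|\nu|_1}\le n \tag{2.3}$$
and
$$\|f-f_n\|_{L^2_\varrho(\mathcal U)}\le S^{1/p}n^{-1/p+1/2},\qquad\|f-f_n\|_{L^\infty(\mathcal U)}\le S^{1/p}n^{-1/p+1}. \tag{2.4}$$

*Proof.* We may assume $S>0$. On $\Lambda_n$ we have $1<n|c_\nu|^p/S$. Multiplying by $q^{|\nu|_1}$ and summing gives (2.3). For $r\in\{1,2\}$,
$$\sum_{\nu\notin\Lambda_n}|c_\nu|^r\le(S/n)^{r/p-1}\sum_\nu|c_\nu|^p\le S^{r/p}n^{1-r/p}.$$
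Since $|T_\nu|\le1$, the case $r=1$ gives the $L^\infty$ bound, and the case $r=2$ with orthogonality gives the $L^2_\varrho$ bound. ∎

### 2.3 Quantum circuit model

We write $X,Z$ for the Pauli matrices and $H$ for the Hadamard gate. As in [1], a coordinate $y\in[-1,1]$ enters a circuit through
$$W(y)=e^{i\arccos(y)X}=\begin{pmatrix}y&i\sqrt{1-y^2}\\ i\sqrt{1-y^2}&y\end{pmatrix}.$$
The exponential form shows that
$$\langle0|W(y)^k|0\rangle=T_k(y),\qquad W(y)^\dagger=ZW(y)Z. \tag{2.5}$$

A PQC is a product of *data gates* and *fixed gates*. A data gate is $W(y_j)$, possibly with one control qubit. A fixed gate is independent of $\boldsymbol y$ and acts on at most three qubits. Decomposing fixed gates into CNOT and one-qubit gates changes our bounds only by constant factors [18].

The *size*, *width* and *depth* of a PQC are its numbers of gates, qubits and layers. The depth is at most the size, and the number of qubits acted on is at most three times the size. The *output* of a PQC $U$ is
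$$\operatorname{out}(U)(\boldsymbol y)=\langle\boldsymbol 0|U(\boldsymbol y)^\dagger Z^{(0)}U(\boldsymbol y)|\boldsymbol 0\rangle,$$
where $Z^{(0)}$ is $Z$ on the first qubit.

## 3 Quantum Circuits for gPC Approximation

### 3.1 PQC emulation of Chebyshev sums

**Lemma 3.1.** Let $g=\sum_{i=1}^N\alpha_iT_{\nu(i)}$, where the $\alpha_i$ are real, $\sum_i|\alpha_i|=1$, and the $\nu(i)\in\mathcal F$ need not be distinct. Put $s=\max_i|\nu(i)|_1$. There is a PQC $U$ with $\operatorname{out}(U)=g$ and
$$\operatorname{size}(U)\le3N+\sum_{i=1}^N|\nu(i)|_1 .$$
In addition, either its width or its depth, as desired, can be made at most $s+2\lceil\log_2N\rceil+3$.

*Proof.* Consider circuits $V$ acting on a control qubit and a work register. Say that $V$ *carries* $g$ if it commutes with $Z$ on the control and
$$V|0,\boldsymbol 0\rangle=|0,\boldsymbol 0\rangle,\qquad\langle1,\boldsymbol 0|V|1,\boldsymbol 0\rangle=g.$$
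Given such a $V$, take the Hadamard test $U=HVH$, with $H$ acting on the control. We have $V|1,\boldsymbol 0\rangle=|1,\phi\rangle$ for some $\phi$, and $HZH=X$. Hence $\operatorname{out}(U)$ is the expectation of $X$ in $(|0,\boldsymbol 0\rangle+|1,\phi\rangle)/\sqrt2$, which is $\operatorname{Re}\langle\boldsymbol 0|\phi\rangle=g$. We construct $V$ by induction on $N$, after discarding zero terms.

If $N=1$, then $g=\pm T_\nu$. Take one work qubit for each $j\in\operatorname{supp}\nu$, and apply the controlled gate $W(y_j)$ to it $\nu_j$ times. If the sign is negative, also apply $Z$ to the control. By (2.5) this circuit carries $g$.

If $N>1$, split the terms into two groups of sizes at most $\lceil N/2\rceil$. This writes $g=\tau g_1+(1-\tau)g_2$ with $0<\tau<1$, where the coefficients of each $g_i$ have $\ell^1$-norm one. Let $V_1,V_2$ carry $g_1,g_2$, with distinct controls $a_1,a_2$. Their work registers may be shared or disjoint. Add a new control $a$. Let $G$ be a gate on $(a,a_1,a_2)$, controlled by $a$, such that
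$$G|100\rangle=\sqrt\tau\,|110\rangle+\sqrt{1-\tau}\,|101\rangle,$$
and form the two-term LCU
$$V=G^\dagger V_2V_1G.$$
This circuit commutes with $Z$ on $a$ and fixes the zero state. Put $u_1=|110,\boldsymbol 0\rangle$ and $u_2=|101,\boldsymbol 0\rangle$. The product $V_2V_1$ preserves the values of $a_1$ and $a_2$, so its matrix entries between $u_1$ and $u_2$ vanish. Moreover $V_2^\dagger u_1=u_1$ and $V_1u_2=u_2$. Therefore
$$\langle100,\boldsymbol 0|V|100,\boldsymbol 0\rangle=\tau\langle u_1,V_1u_1\rangle+(1-\tau)\langle u_2,V_2u_2\rangle=g,$$
so $V$ carries $g$, with $a_1,a_2$ now counted as work qubits.

Term $i$ uses at most $|\nu(i)|_1+1$ gates and qubits. Each of the $N-1$ combinations uses two gates, as does the Hadamard test. This gives the size bound. The recursion has $\lceil\log_2N\rceil$ levels. With shared work registers, each level adds two qubits. With disjoint ones, $V_1$ and $V_2$ run in parallel and each level adds two layers. ∎

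### 3.2 PQC expression of holomorphic maps

The following is [1, Thm. 3.6], with stronger complexity bounds. The scaling $\|\boldsymbol c\|_{\ell^1}\le1$ assumed in the proof given there is the case $\lambda=1$.

**Theorem 3.2.** Let $0<p\le1$ and $f\in\mathcal H(\boldsymbol b,p,\epsilon)$, and fix $\lambda>0$ with $\lambda\ge\|\boldsymbol c\|_{\ell^1}$. For every $n\in\mathbb N$ there is a PQC $U_n$, obtained by LCUs of Chebyshev circuits, such that
$$\begin{aligned}\|f-\lambda\operatorname{out}(U_n)\|_{L^2_\varrho(\mathcal U)}&\le Cn^{-1/p+1/2},\\ \|f-\lambda\operatorname{out}(U_n)\|_{L^\infty(\mathcal U)}&\le Cn^{-1/p+1},\end{aligned} \tag{3.1}$$
with $C$ independent of $n$. The size, width and depth of $U_n$ are all $O(n)$. Either the width or the depth, as desired, can be taken to be $O(\log n)$.

*Proof.* Take $\Lambda_n$ and $f_n$ from Proposition 2.4. By (2.3),
$$\#\Lambda_n\le n,\qquad\sum_{\nu\in\Lambda_n}|\nu|_1\le\frac n{\ln q},\qquad|\nu|_1\le\log_qn\quad(\nu\in\Lambda_n).$$
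The coefficients of $f_n/\lambda$ have $\ell^1$-norm $1-\sigma$ for some $\sigma\ge0$. Append the two terms $\frac\sigma2T_0$ and $-\frac\sigma2T_0$, and apply Lemma 3.1 with $N\le n+2$. The resulting circuit has output $f_n/\lambda$ and the stated complexity. Now (3.1) is (2.4). ∎

By Remark 2.2, the version with logarithmic width also gives the error, width and depth bounds of [1, Thm. 3.3], up to the factor $\lambda$. It reduces the depth there from $O(n\log^2n)$ to $O(n)$.

### 3.3 The normalization constant

The $\ell^1$-norm can be replaced by any number larger than the supremum norm.

**Theorem 3.3.** The conclusions of Theorem 3.2 hold for every $\lambda>\sup_{\mathcal U}|f|$, with constants depending on $\lambda$. Here $U_n$ is a product of a bounded number of LCU circuits, their inverses, and reflections. In particular, $\lambda=1$ is allowed whenever $\sup_{\mathcal U}|f|<1$.

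*Proof.* Dividing $f$ by $\lambda$, we may assume $\lambda=1$. Let $0<\eta<1$, let $\boldsymbol y\in\mathcal U$, and let $\boldsymbol w$ be finitely supported with $\sum_jb_j|w_j|<\eta\epsilon$. Schwarz's lemma for $z\mapsto f(\boldsymbol y+z\boldsymbol w/\eta)-f(\boldsymbol y)$ on the unit disc gives
$$|f(\boldsymbol y+\boldsymbol w)-f(\boldsymbol y)|\le2M\eta.$$
Fix $\eta$ so small that $|f|<1$ on $\Omega_{\eta\epsilon}$. On the unit disc, $\arcsin$ is holomorphic and bounded by $\pi/2$. Thus, for $m\in\mathbb N$,
$$h=\sin\Big(\frac{\arcsin f}{m}\Big)$$
belongs to $\mathcal H(\boldsymbol b,p,\eta\epsilon)$ and is bounded there by $\sinh(\pi/(2m))$. By Lemma 2.3 we can fix $m\equiv1\pmod4$ so large that the coefficients of $h$ have $\ell^1$-norm at most one. For such $m$ we have $T_m(\sin x)=\sin mx$, so $f=T_m(h)$.

Apply Theorem 3.2 to $h$ with $\lambda=1$. Call the resulting circuits $A_n$ and their outputs $h_n$. With $R=I-2|\boldsymbol 0\rangle\langle\boldsymbol 0|$, put
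$$U_n=\big(A_nRA_n^\dagger Z^{(0)}\big)^{(m-1)/2}A_n .$$
The amplitude amplification identity [14, §2] states that if the first qubit of $A_n|\boldsymbol 0\rangle$ equals $1$ with probability $\sin^2\theta$, then that of $U_n|\boldsymbol 0\rangle$ equals $1$ with probability $\sin^2m\theta$. So $h_n=\cos2\theta$ and $\operatorname{out}(U_n)=\cos2m\theta=T_m(h_n)$. Since $|T_m'|\le m^2$ on $[-1,1]$,
$$|f-\operatorname{out}(U_n)|\le m^2|h-h_n|\qquad\text{on }\mathcal U,$$
which proves (3.1).

By (2.5), $A_n^\dagger$ is a PQC of the same complexity as $A_n$, up to a constant factor. On $w$ qubits, $R$ is implemented by negating the qubits, computing their conjunction with a binary tree of Toffoli gates, applying $Z$ and uncomputing. This takes $O(w)$ gates and ancillas and depth $O(1+\log w)$. As $m$ does not depend on $n$, all complexity bounds are preserved. ∎

The strict inequality in Theorem 3.3 cannot be relaxed.

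**Proposition 3.4.** There are a polynomial $f$ in four variables with $\sup_{\mathcal U}|f|=1$ and a constant $\gamma>0$ such that every PQC $U$ with at most $D$ data gates, $D\ge1$, satisfies
$$\|f-\operatorname{out}(U)\|_{L^\infty(\mathcal U)}\ge\gamma D^{-12}.$$

A polynomial belongs to every class $\mathcal H(\boldsymbol b,p,\epsilon)$, also in the senses used in [1]. A circuit of width and depth $O(n)$ has $D=O(n^2)$, so its error is at least of order $n^{-24}$. Hence, for $p<1/25$, no such circuits satisfy (3.1) for this $f$ with $\lambda=1$.

*Proof.* Let
$$Q=y_4^4+y_1^2y_2^2+y_2^2y_3^2+y_3^2y_1^2-4y_1y_2y_3y_4,\qquad f=1-Q/4.$$
The arithmetic–geometric mean inequality gives $Q\ge0$. Also $Q\le8$ on $\mathcal U$ and $Q(\boldsymbol 0)=0$, so $\sup_{\mathcal U}|f|=1$.

Let $\boldsymbol e_i$ be the unit vectors of $\mathbb R^4$, and let $\Sigma$ consist of the four points $(s_1,s_2,s_3,1)$ with $s_i=\pm1$ and $s_1s_2s_3=1$. Checking monomials shows that every vector-valued polynomial $P$ of degree at most two satisfies
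$$P(\boldsymbol e_4)=3P(\boldsymbol 0)-\frac12\sum_{i=1}^3\big(P(\boldsymbol e_i)+P(-\boldsymbol e_i)\big)+\frac14\sum_{\boldsymbol v\in\Sigma}P(\boldsymbol v). \tag{3.2}$$
The absolute values of the weights on the right sum to $7$. The form $Q$ vanishes at every point on the right, while $Q(\boldsymbol e_4)=1$.

Let $\delta=\|f-\operatorname{out}(U)\|_{L^\infty(\mathcal U)}$, which bounds the error at every point by continuity. Set $y_j=0$ for $j>4$, and put $\psi(\boldsymbol y)=\sqrt8\,\Pi U(\boldsymbol y)|\boldsymbol 0\rangle$ with $\Pi=(I-Z^{(0)})/2$. Then $\operatorname{out}(U)=1-\|\psi\|^2/4$. Hence $\big|\|\psi\|^2-Q\big|\le4\delta$, and so
$$\big|\|\psi\|-\sqrt Q\,\big|\le2\sqrt\delta. \tag{3.3}$$

The matrix $W$ is smooth on $[-\frac12,\frac12]$, and all gates are unitary. By the product rule, the third derivatives of $\psi$ on $[-\frac12,\frac12]^4$ are bounded by an absolute constant times $D^3$. Let $\psi_2$ be the quadratic Taylor polynomial of $\psi$ at $\boldsymbol 0$. Then, for an absolute constant $B\ge1$,
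$$\|\psi(r\boldsymbol v)-\psi_2(r\boldsymbol v)\|\le BD^3r^3\qquad(\boldsymbol v\in[-1,1]^4,\ 0<r\le\tfrac12).$$
Apply (3.2) to $P(\boldsymbol v)=\psi_2(r\boldsymbol v)$, and use (3.3) and the homogeneity of $Q$. This gives
$$r^2-2\sqrt\delta-BD^3r^3\le\|\psi_2(r\boldsymbol e_4)\|\le7\big(2\sqrt\delta+BD^3r^3\big).$$
For $r=1/(16BD^3)$ we obtain $\sqrt\delta\ge r^2/32$, which is the claim. ∎

## 4 Conclusions and Extensions

The single weighted estimate (2.1) gives both approximation rates and controls the total degree of the retained terms. Together with a two-term LCU, it proves the main theorem of [1] with circuits of linear size. Any normalization constant above $\sup|f|$ can be used at a constant-factor cost, while $\sup|f|$ itself cannot in general.

The proof of Lemma 2.3 applies unchanged to Banach-valued maps, with norms in place of absolute values. Our index sets are nested but need not be downward closed. The circuit theorem does not require that property, although it matters for interpolation. As in [1], the results concern expressivity only: they do not address the cost of computing the coefficients or of estimating the output from measurements.
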